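# Approximate Solvability of Ordered Variational Inequalities without Order Comparability in Banach Lattices

Claude

*Autonomous unpublished manuscript*

We study ordered variational inequalities for continuous mappings that need not be order comparable. Under a compactness condition that follows from the one of Li and Wen in the comparable case, we find a point whose residual is at most three times the defect of comparability at that point. Under a stronger condition, which holds on every compact convex set, the factor is two. Both factors are optimal in the class of Banach spaces. For domains in $L_p$, $1<p<\infty$, they improve to $3^\theta$ and $2^\theta$, where $\theta=\max\{1/p,1-1/p\}$. In $\ell_p$ the second factor is always optimal, and the first is optimal for $p\ge2$. When the defect vanishes, we recover the existence theorem of Li and Wen.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $(U;\succcurlyeq)$ be a Banach lattice, and let $f:C\to L(X,U)$ be a mapping. The ordered variational inequality $\mathrm{VOI}(C,f)$ asks for a point $x^*\in C$ with

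$$f(x^*)(y-x^*)\succcurlyeq0,\quad\forall y\in C.\tag{1}$$

Li and Wen [1] call $f$ *linearly order comparable* if $f(x)(y)$ and $f(x)(z)$ are comparable whenever $y,z\in C$ and $x=ty+(1-t)z$ with $0<t<1$. Their main result [1, Theorem 10] states that (1) is solvable if $f$ is norm continuous and linearly order comparable and if, for some $y_0\in C$,

$$\{x\in C:f(x)(y_0-x)\succcurlyeq0\}\ \text{ is compact}.\tag{2}$$

Comparability is a rigid assumption. It forces every $f(x)$ to have rank at most one on the span of $C-C$ (Lemma 5), so arbitrarily small errors in the data can destroy it. The same applies to proper quasiconvexity, the usual hypothesis for strong vector equilibrium problems (see, e.g., [2, 3]). For the affine map $y\mapsto f(x)(y-x)$, that hypothesis says that $f(x)(C)$ is totally ordered.

Other approaches use different assumptions. Xie et al. [4] and Li [5] solved ordered variational inequalities by fixed point theorems. In [5] continuity is not needed, but $f$ must satisfy an order monotonicity condition and every set $f(x)(C)$ must have a least element. Uderzo [6] obtained existence and error bounds for strong vector equilibria from metric increase or subdifferential conditions, using a merit function of which our residual is a normalized form. To our knowledge, no earlier result determines how nearly (1) can be solved when comparability fails by a given amount.

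To answer this question, we define the *defect* and the *residual* of $f$ at $x$ by

$$\delta(x)=\sup_{\substack{y,z\in C\\y\ne z}}\frac{\min\{\|(f(x)(y-z))^+\|,\|(f(x)(y-z))^-\|\}}{\|y-z\|},\qquad
\rho(x)=\sup_{\substack{y\in C\\y\ne x}}\frac{\|(f(x)(y-x))^-\|}{\|y-x\|}.\tag{3}$$

Thus $x$ solves (1) exactly when $\rho(x)=0$. Let $f$ be any norm continuous mapping, and suppose that the connected component of $y_0$ in

$$\{x\in C:\|(f(x)(y_0-x))^-\|\le\delta(x)\|y_0-x\|\}\tag{4}$$

is compact. We prove that this component contains a point $x^*$ with

$$\rho(x^*)\le3\,\delta(x^*).\tag{5}$$

For comparable $f$, the sets in (2) and (4) coincide and (5) becomes (1). In general, (4) cannot be replaced by the set in (2). If $C$ is compact, the factor $3$ drops to $2$. In Hilbert spaces the factors are $\sqrt3$ and $\sqrt2$. All four are optimal. We also obtain factors for $L_p$ and for each finite dimension, and a version with weak compactness under a condition of type $(S_+)$.

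The factors for compact $C$ agree with the classical bounds for the ratio of circumradius to half-diameter, due to Jung [7], Bohnenblust [8], and Pichugov [9]. We borrow from that theory the idea of averaging over pairs and interpolating (see Wells and Williams [10] and [9]), as well as the use of simplices and sign vectors in extremal examples. Here, however, no diameter bound is available. Each pair of functionals is controlled only through a weighted difference, with weights that depend on the pair. Identity (9) handles such weights, and it contains the extra term that leads to the factor $3$.

Section 2 proves the geometric inequality that we need. Section 3 contains the main theorem (Theorem 7) and its consequences for exact solvability and complementarity problems. Section 4 treats optimality, and Section 5 gives an economic application.

## 2. Preliminaries

Throughout, $U\ne\{0\}$ has positive cone $U^+$, and $C$ has more than one point. No order on $X$ is needed. We put $E=\operatorname{span}(C-C)=\bigcup_{t>0}t(C-C)$ and $n=\dim E\le\infty$.

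For an arbitrary $X$ we take $\theta=1$. If $X$ is isometric to a subspace of an $L_p$ space with $1<p<\infty$, we take $\theta=\max\{1/p,1-1/p\}$. In particular, $\theta=1/2$ for Hilbert spaces. Define

$$\alpha=\Big(2-\frac2{n+1}\Big)^\theta,\qquad\beta=\Big(3-\frac2n\Big)^\theta,\tag{6}$$

with $\alpha=2^\theta$ and $\beta=3^\theta$ when $n=\infty$. Then $1\le\alpha\le\beta$.

We use the following standard facts. In (a), $\ell_p(\nu)$ is a finite-dimensional complex space with norm $(\sum_i\nu_i|t_i|^p)^{1/p}$, where the weights are positive.

(a) (Riesz-Thorin and Stein-Weiss [11, Theorems 1.1.1 and 5.4.1].) Let $S:\ell_2(\nu)\to\ell_2(\mu)$ be a linear contraction. If $S$ is also a contraction for the supremum norms, it is one from $\ell_p(\nu)$ to $\ell_p(\mu)$ for $p\ge2$. If $S$ is also a contraction from $\ell_1(\gamma)$ to $\ell_1(\mu)$, it is one from $\ell_p(\gamma^{2-p}\nu^{p-1})$ to $\ell_p(\mu)$ for $1<p<2$.

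(b) (KKM theorem [12].) If closed sets $H(y)\subseteq C$, $y\in C$, satisfy $\operatorname{conv}F\subseteq\bigcup_{y\in F}H(y)$ for every finite $F\subseteq C$, then they have the finite intersection property.

(c) ([13, Section 2.8].) Every point in the weak closure of a relatively weakly compact subset of $X$ is the weak limit of a sequence from that subset.

**Lemma 1.** *Let $S=(S_{\omega i})$ be a finite real matrix with $k$ columns, none of them zero, such that $\sum_i|S_{\omega i}|=1$ for each row $\omega$. Suppose that positive weights $\mu_\omega,\nu_i$ satisfy $\sum_\omega\mu_\omega(St)_\omega^2\le\sum_i\nu_it_i^2$ for all $t\in\mathbb R^k$. Then, for unit vectors $v_1,\dots,v_k\in X$,*

$$\sum_\omega\mu_\omega\|(Sv)_\omega\|\le\Big(\sum_\omega\mu_\omega\Big)^\theta\Big(\sum_i\nu_i\Big)^{1-\theta},\quad\text{where }(Sv)_\omega=\sum_iS_{\omega i}v_i.\tag{7}$$

*Proof.* For $\theta=1$ this follows from $\|(Sv)_\omega\|\le1$. Let $X\subseteq L_p$, and write $M=\sum\mu_\omega$, $N=\sum\nu_i$, and $\gamma_i=\sum_\omega\mu_\omega|S_{\omega i}|$. Then $\sum\gamma_i=M$, and $S$ has all three contraction properties assumed in (a). Apply (a) pointwise to the functions $v_i$ and integrate. This gives

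$$\sum_\omega\mu_\omega\|(Sv)_\omega\|^p\le
\begin{cases}N,&p\ge2,\\ \sum_i\gamma_i^{2-p}\nu_i^{p-1}\le M^{2-p}N^{p-1},&1<p<2.\end{cases}$$

By Hölder's inequality, the left side of (7) is at most $M^{1-1/p}$ times the $p$th root of this bound. The result is $M^{1-1/p}N^{1/p}$ in the first case and $M^{1/p}N^{1-1/p}$ in the second. □

**Lemma 2.** *Let $h:E\to[0,\infty)$ be continuous and sublinear, and let $d\ge0$ satisfy $\min\{h(v),h(-v)\}\le d\|v\|$ for all $v\in E$. Let $w=\sum_{i=1}^k\lambda_iv_i$, where the $v_i\in E$ are unit vectors, $\lambda_i>0$, and $\sum\lambda_i=1$. Put $r=\min_ih(v_i)$.*

(1) *If $h(w)\le d\|w\|$, then $r\le(3-2/k)^\theta d$.*

(2) *If $h(w)=0$, then $r\le(2-2/k)^\theta d$.*

*Proof.* The case $k=1$ is immediate, so let $k\ge2$. The Hahn-Banach theorem gives linear functionals $a_i\le h$ on $E$, necessarily continuous, with $a_i(v_i)=h(v_i)$.

For $i<j$, the convex set $\{(a_i(v),-a_j(v)):v\in E,\ \|v\|\le1\}$ misses the open quadrant $(d,\infty)^2$. Separation in the plane yields $s\in[0,1]$ with $\|sa_i-(1-s)a_j\|\le d$. Fix $d'>d$. After moving $s$ slightly, we obtain numbers $s_{ij}\in(0,1)$ with

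$$s_{ij}+s_{ji}=1,\qquad\|s_{ij}a_i-s_{ji}a_j\|\le d'\quad(i\ne j).\tag{8}$$

Put $s_{ii}=1/2$. Define a matrix $S$, with one row for each ordered pair $i\ne j$ and one further row $*$, by

$$(St)_{ij}=s_{ij}t_i-s_{ji}t_j,\qquad(St)_*=\sum_i\lambda_it_i.$$

Choose the weights

$$\mu_{ij}=\frac{\lambda_i\lambda_j}{s_{ij}s_{ji}},\qquad\mu_*=2,\qquad\nu_i=2\lambda_i\sum_{j=1}^k\lambda_j\frac{s_{ij}}{s_{ji}}.$$

Adding the vanishing diagonal terms and expanding, we get

$$\sum_{i\ne j}\mu_{ij}(St)_{ij}^2=\sum_{i,j}\lambda_i\lambda_j\Big(\frac{s_{ij}}{s_{ji}}t_i^2+\frac{s_{ji}}{s_{ij}}t_j^2-2t_it_j\Big)=\sum_i\nu_it_i^2-2(St)_*^2.$$

That is, $S^{\mathsf T}\operatorname{diag}(\mu)S=\operatorname{diag}(\nu)$. By bilinearity,

$$\sum_i\nu_ia_i(v_i)=\sum_{i\ne j}\mu_{ij}\big\langle(Sa)_{ij},(Sv)_{ij}\big\rangle+2\sum_i\lambda_ia_i(w).\tag{9}$$

Let $N=\sum\nu_i$, $M=\sum_{i\ne j}\mu_{ij}$, and $\Lambda=\sum\lambda_i^2\ge1/k$. From (8) and (9),

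$$rN\le d'\sum_{i\ne j}\mu_{ij}\|(Sv)_{ij}\|+2h(w).\tag{10}$$

Since $s_{ij}/s_{ji}+s_{ji}/s_{ij}=(s_{ij}s_{ji})^{-1}-2\ge2$, we also have $N=M+4\Lambda-2\ge2$.

In Part 1, we have $2h(w)\le d'\mu_*\|(Sv)_*\|$. Lemma 1 and (10) give $r\le d'((M+2)/N)^\theta$, where

$$\frac{M+2}N=1+\frac{4-4\Lambda}N\le3-\frac2k.$$

In Part 2, we apply Lemma 1 with the row $*$ deleted. This gives $r\le d'(M/N)^\theta$, where

$$\frac MN=1+\frac{2-4\Lambda}N\le1+\frac{2-4/k}N\le2-\frac2k.$$

Letting $d'\downarrow d$ proves both parts. □

The last lemma of this section is a standard separation property.

**Lemma 3.** *Let $A$ be a closed subset of a locally compact metric space, $K$ a compact component of $A$, and $O$ an open set containing $K$. Then there is an open set $\Omega\supseteq K$ such that $\overline\Omega$ is a compact subset of $O$ and $\overline\Omega\cap A\subseteq\Omega$.*

*Proof.* Choose an open set $O_1\supseteq K$ with compact closure in $O$. Then $K$ is a component of the compact space $Y=A\cap\overline{O_1}$, so it is the intersection of the clopen subsets of $Y$ containing it. By compactness, one of these, say $Y_1$, lies in $O_1$. Take an open set $\Omega\supseteq Y_1$ whose closure lies in $O_1\setminus(Y\setminus Y_1)$. □

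## 3. The Approximate Solvability of Ordered Variational Inequalities

In this section, $f:C\to L(X,U)$ is continuous in the operator norm.

*Definition 4.* For $x,y\in C$, $v\in E$, and $c\ge0$, set $h_x(v)=\|(f(x)v)^+\|$ and

$$G_c(x)=\{v\in E:h_x(v)>c\,\delta(x)\|v\|\},\qquad\Gamma_c(y)=\{x\in C:x-y\notin G_c(x)\}.\tag{11}$$

The sets in (2) and (4) are $\Gamma_0(y_0)$ and $\Gamma_1(y_0)$. Each $h_x$ is sublinear, and $|h_x(v)-h_z(v)|\le\|f(x)-f(z)\|\|v\|$. Hence $\delta$ is continuous, $h_x(v)$ is jointly continuous, and every $\Gamma_c(y)$ is closed. By (3),

$$\rho(x)\le c\,\delta(x)\iff x\in\bigcap_{y\in C}\Gamma_c(y).\tag{12}$$

The set $G_c(x)$ is invariant under positive scalings and does not contain $0$. Moreover, $\min\{h_x(v),h_x(-v)\}\le\delta(x)\|v\|$ on $E$, and so

$$G_1(x)\cap(-G_1(x))=\emptyset.\tag{13}$$

**Lemma 5.** *The mapping $f$ is linearly order comparable if and only if $\delta\equiv0$. If $\delta(x)=0$, then $\dim f(x)(E)\le1$.*

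*Proof.* The equality $\delta(x)=0$ means that $f(x)(E)\subseteq U^+\cup(-U^+)$. Thus $\delta\equiv0$ implies comparability.

Conversely, let $x,y,z\in C$ and $0<t\le1$. At the midpoint $x_t$ of $(1-t)x+ty$ and $(1-t)x+tz$, comparability gives $f(x_t)(y-z)\in U^+\cup(-U^+)$. This set is closed, so letting $t\downarrow0$ yields $\delta(x)=0$.

Finally, if $\delta(x)=0$ and $f(x)(E)\ne\{0\}$, the two cones split $f(x)(E)\setminus\{0\}$ into disjoint nonempty relatively closed parts. This is possible only in dimension one. □

**Lemma 6.** *For every $x\in C$, the following hold:*

(1) *$h_x(w)>0$ for all $w\in\operatorname{conv}G_\alpha(x)$;*

(2) *$\operatorname{conv}G_\beta(x)\subseteq G_1(x)$.*

*Proof.* Let $w\in\operatorname{conv}G_\alpha(x)$. By Carathéodory's theorem, a positive multiple of $w$ is a convex combination of $k\le n+1$ unit vectors of $G_\alpha(x)$. If $h_x(w)=0$, Part 2 of Lemma 2 shows that one of them satisfies $h_x(v)\le\alpha\delta(x)$, a contradiction.

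Now let $w\in\operatorname{conv}G_\beta(x)$. Since $\beta\ge\alpha$, we have $w\ne0$ by Part 1. By Carathéodory's theorem for cones, a positive multiple of $w$ is a convex combination of $k\le n$ unit vectors of $G_\beta(x)$. Part 1 of Lemma 2 then excludes $h_x(w)\le\delta(x)\|w\|$. □

We can now state our main result.

**Theorem 7.** *Let $C$ be a closed convex subset of a Banach space $X$ with more than one point, $U$ a Banach lattice, and $f:C\to L(X,U)$ a norm continuous mapping. Let $y_0\in C$, and let $\alpha\le2$ and $\beta\le3$ be given by (6).*

(1) *If the connected component $K$ of $y_0$ in $\Gamma_1(y_0)$ is compact, then there is $x^*\in K$ such that*

$$\|(f(x^*)(y-x^*))^-\|\le\beta\,\delta(x^*)\|y-x^*\|,\quad\forall y\in C.\tag{14}$$

(2) *If $\Gamma_\alpha(y_0)$ is compact, then there is $x^*\in C$ such that*

$$\|(f(x^*)(y-x^*))^-\|\le\alpha\,\delta(x^*)\|y-x^*\|,\quad\forall y\in C.\tag{15}$$

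*More generally, such a point exists if $\Gamma_\alpha(y_0)$ is relatively weakly compact and, for sequences $\{x_j\}\subseteq\Gamma_\alpha(y_0)$,*

$$x_j\rightharpoonup x\ \text{ and }\ f(x_j)(x_j-x)\notin\operatorname{int}U^+\text{ for all }j\quad\Longrightarrow\quad\|x_j-x\|\to0.\tag{16}$$

*Remark 8.* Condition (16) is automatic when $\Gamma_\alpha(y_0)$ is compact. It also holds if $U=\mathbb R^m$ and each component $g$ of $f$ is of class $(S_+)$, which means that $x_j\rightharpoonup x$ and $\limsup\langle g(x_j),x_j-x\rangle\le0$ imply $x_j\to x$. Indeed, a sequence as in (16) splits into at most $m$ parts, on each of which one fixed component of $f(x_j)(x_j-x)$ is nonpositive. For such mappings on reflexive spaces, boundedness of $\Gamma_\alpha(y_0)$ therefore suffices.

This extension matters in infinite dimensions. The first step below shows that, in Part 1 and hence in [1, Theorem 10], either $C$ is locally compact or $y_0$ already satisfies the conclusion.

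*Proof of Theorem 7.* For Part 1 we use a continuation argument of Leray-Schauder type (see [14]). Suppose that (14) fails at every point of $K$. Then $K$ lies in the set $O=\{x\in C:\rho(x)>\beta\delta(x)\}$, which is open in $C$ by (12).

We first show that $C$ is locally compact. Since $y_0\in O$ and $\beta\ge1$, there is $y\in C$ with $y_0-y\in G_1(y_0)$. By continuity, there are a closed bounded neighborhood $Z$ of $y$ in $C$ and $t_0\in(0,1]$ such that

$$y_0-z\in G_1\big(y_0+t(z-y_0)\big),\quad\forall z\in Z,\ t\in[0,t_0].$$

By (13), all these points $y_0+t(z-y_0)$ belong to $\Gamma_1(y_0)$. They form segments starting at $y_0$, so they belong to $K$. Thus $y_0+t_0(Z-y_0)$ is a closed subset of $K$, and $Z$ is compact. Every closed bounded subset of $C$ is mapped into $Z$ by a homothety with center $y$, and is therefore compact.

Apply Lemma 3 in $C$ with $A=\Gamma_1(y_0)$ to obtain $\Omega$. Since $\overline\Omega\subseteq O$, finitely many open sets $C\setminus\Gamma_\beta(y_i)$, $1\le i\le l$, cover $\overline\Omega$. Let $\{\varphi_i\}$ be a subordinate continuous partition of unity on $\overline\Omega$, and put $g(x)=\sum_i\varphi_i(x)y_i$. Lemma 6 gives

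$$x-g(x)\in\operatorname{conv}G_\beta(x)\subseteq G_1(x),\quad\forall x\in\overline\Omega.\tag{17}$$

In particular, $g$ has no fixed point. Consider the compact set

$$B=\{x\in\overline\Omega:x=(1-t)y_0+tg(x)\text{ for some }t\in[0,1]\}.$$

For $x\in B$ we must have $t<1$, and so

$$y_0-x=\frac t{1-t}(x-g(x))\in G_1(x)\cup\{0\}.$$

By (13), $x\in\Gamma_1(y_0)$. The choice of $\Omega$ now gives $B\subseteq\Omega$.

Choose a continuous $\tau:C\to[0,1]$ equal to $1$ on $B$ and to $0$ outside $\Omega$. Define $\Phi(x)=(1-\tau(x))y_0+\tau(x)g(x)$ on $\overline\Omega$, and $\Phi(x)=y_0$ on $C\setminus\Omega$. Then $\Phi$ is continuous with values in $\operatorname{conv}\{y_0,\dots,y_l\}$, so Brouwer's theorem gives a fixed point $x$. Since $y_0\in\Omega$, this point lies in $\Omega$, and hence in $B$. Therefore $\tau(x)=1$ and $x=g(x)$. This contradiction proves Part 1.

For Part 2, define the closed sets

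$$H(y)=\{x\in\Gamma_\alpha(y):f(x)(x-y)\notin\operatorname{int}U^+\},\quad y\in C.$$

Suppose that a convex combination $x=\sum_i\lambda_iz_i$ of points of $C$, with all $\lambda_i>0$, lies in none of the sets $H(z_i)$. Let $I=\{i:x-z_i\in G_\alpha(x)\}$. For $i\notin I$ we have $f(x)(x-z_i)\in\operatorname{int}U^+$. Since $\sum_i\lambda_i(x-z_i)=0$ and $0\notin\operatorname{int}U^+$, the set $I$ is nonempty. The vector

$$w=\sum_{i\in I}\lambda_i(x-z_i)=-\sum_{i\notin I}\lambda_i(x-z_i)$$

satisfies $f(x)w\preccurlyeq0$, so $h_x(w)=0$. But a positive multiple of $w$ lies in $\operatorname{conv}G_\alpha(x)$, contrary to Lemma 6. By (b), the sets $H(y)$ have the finite intersection property.

We pass to the limit in the manner of Brezis et al. [15]. For finite sets $F\subseteq C$ containing $y_0$, the weak closures of $\bigcap_{y\in F}H(y)$ are weakly compact and have the finite intersection property. Let $x^*\in C$ belong to all of them. Given $y\in C$, fact (c) provides a sequence in $H(y_0)\cap H(x^*)\cap H(y)$ converging weakly to $x^*$. By (16) it converges in norm, so $x^*\in\Gamma_\alpha(y)$. As $y$ is arbitrary, (15) follows. □

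Because the defect is evaluated at $x^*$ itself, the theorem also yields exact solutions.

**Corollary 9.** *Under the hypotheses of Part 1 of Theorem 7, suppose that $\beta\delta(x)<\rho(x)$ for every $x\in K$ with $\rho(x)>0$. Then $K$ contains a solution of $\mathrm{VOI}(C,f)$. Under the hypotheses of Part 2, the same holds with $\alpha$ and $\Gamma_\alpha(y_0)$ in place of $\beta$ and $K$.*

*Proof.* The point $x^*$ given by the theorem lies in the stated set and violates the strict inequality. Hence $\rho(x^*)=0$. □

With Lemma 5, we obtain the following statement, which contains [1, Theorem 10].

**Corollary 10.** *Let $f$ be norm continuous and linearly order comparable. Then $\mathrm{VOI}(C,f)$ is solvable if the component of $y_0$ in $\Gamma_0(y_0)$ is compact, or if $\Gamma_0(y_0)$ is relatively weakly compact and (16) holds.*

*Remark 11.* Corollary 9 admits mappings far from comparable ones. Let $X=C$ be the Euclidean plane, let $x^\perp$ be the rotation of $x$ through a right angle, and give $U=\mathbb R^4$ the maximum norm. For

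$$f(x)v=\big(2\langle x,v\rangle,\,-\langle x,v\rangle,\,\langle x^\perp,v\rangle,\,-\langle x^\perp,v\rangle\big),$$

we have $\delta(x)=\|x\|$, $\rho(x)=2\|x\|$, $\beta=\sqrt2$, and $\Gamma_1(0)=\{0\}$. The corollary applies, although $f(x)v$ is incomparable with $0$ for all nonzero $x$ and $v$.

Testing (14) or (15) at $x^*+y$ and at $0$ gives an approximate solution of the ordered complementarity problem of [1].

**Corollary 12.** *Let $C$ be a closed convex cone. Under the hypotheses of Part 1 or Part 2 of Theorem 7, with $c=\beta$ or $c=\alpha$, respectively, there is $x^*\in C$ such that*

$$\|(f(x^*)x^*)^\pm\|\le c\,\delta(x^*)\|x^*\|,\qquad\|(f(x^*)y)^-\|\le c\,\delta(x^*)\|y\|,\quad\forall y\in C.$$

## 4. The Optimality of the Constants

In this section, $U$ is a space $\mathbb R^m$ with the coordinate order and the maximum norm. All our examples are constant mappings.

**Lemma 13.** *Let $E$ be a finite-dimensional subspace of $X$, and let $Q$ be the closed unit ball of some inner product on $E$. Let $v_1,\dots,v_k\in E$ satisfy $\|v_i\|=1$, and put*

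$$w=\frac1k\sum_iv_i,\qquad C=\{z-tw:z\in Q,\ t\ge0\}.$$

*If $f$ is constant, with components $a_j\in X'$, then for all $x\in C$,*

$$\delta(x)\le\max_{i,j}\min_{0\le s\le1}\|sa_i-(1-s)a_j\|_{E'},\qquad\rho(x)\ge\min_i\max_ja_j(v_i).\tag{18}$$

*Proof.* If $\min\{h_x(v),h_x(-v)\}$ is positive, it equals $\min\{a_i(v),-a_j(v)\}$ for some $i,j$. This is at most $sa_i(v)-(1-s)a_j(v)$ for every $s\in[0,1]$, which proves the first inequality.

Let $P$ be the closed convex cone generated by $x-C$. It contains $w$. It also contains a closed half-space of $E$ bounded by a hyperplane through $0$, because $x$ lies in a translate of $Q$ inside $C$. If this half-space contains $w$, it contains some $v_i$. Otherwise $P=E$. In both cases some $v_i$ lies in $P$, and hence $\rho(x)\ge h_x(v_i)\ge\max_ja_j(v_i)$. □

**Theorem 14.** *Let $X=\ell_p$ with $1<p<\infty$, and let $n$ be a positive integer.*

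(1) *Suppose that $p=2$, or that $p>2$ and $n$ is even. For every $c\in(0,\beta)$, there are an $n$-dimensional closed convex set $C\ni0$ and a constant mapping $f$ such that $\Gamma_1(0)$ is compact and $\rho>c\delta$ on $C$.*

(2) *Suppose that $p=2$, or that $p>2$ and $n$ is odd. There are an $n$-dimensional compact convex set $C$ and a constant mapping $f$ such that $\rho\ge1\ge\alpha\delta$ on $C$.*

(3) *Suppose that $p<2$. For every $c\in(0,2^{1/p})$, there are a finite-dimensional compact convex set $C$ and a constant mapping $f$ such that $\rho>c\delta$ on $C$.*

*Proof.* Let $q=p/(p-1)$. The $L_p$ space of a finite probability space embeds isometrically in $\ell_p$, and its functionals extend by the Hahn-Banach theorem. We may therefore work in such spaces. In each part, $C$ is the set in Lemma 13. Call $\sigma\in\{-1,1\}^k$ *balanced* if its coordinates sum to zero. For even $k$ and $i\ne j$, the proportion of balanced vectors with $\sigma_i\ne\sigma_j$ is $k/(2(k-1))$.

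For Part 1, let $k=n$ be even and put $\eta=n/(3n-2)$, so that $\eta^{1/q}=1/\beta$. Give mass $\eta$ to $(1,\dots,1)$, and spread the mass $1-\eta$ uniformly over the balanced vectors. The functions $v_i(\sigma)=\sigma_i$ are unit vectors, and their average $w$ is the indicator of $(1,\dots,1)$. For $i\ne j$, the event $\sigma_i\ne\sigma_j$ has probability $\eta$. The Gram matrix of the $v_i$ therefore has off-diagonal entries $1-2\eta$ and eigenvalues $2\eta$ and $n\eta$. In particular, their span $E$ has dimension $n$.

Fix $b$ with $1<b<\beta/c$, and let $f$ have the components

$$a_0(v)=-b\int wv,\qquad a_i(v)=\int v_iv\quad(1\le i\le n).$$

Since $a_i(v_i)=1$ for $i\ge1$, Lemma 13 gives $\rho\ge1$. For $i,j\ge1$, we have $\|(a_i-a_j)/2\|_{E'}\le\eta^{1/q}$. For $i\ge1$ and $0\le t\le1$,

$$\|(1-t)a_0-ta_i\|_{E'}^q\le\eta\big(b-t(b-1)\big)^q+(1-\eta)t^q.$$

As $b>1$ and $q>1$, the right side is smaller than $\eta b^q$ for small $t>0$. By (18), the constant defect satisfies $\delta<b\eta^{1/q}=b/\beta$. Hence $c\delta<1\le\rho$. Furthermore,

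$$h_x(-w)\ge a_0(-w)=b\eta=b\eta^{1/q}\|w\|>\delta\|w\|.$$

When $x\in C$ and $\|x\|\to\infty$, the direction $x/\|x\|$ tends to $-w/\|w\|$. Thus $\Gamma_1(0)$ is bounded, and therefore compact.

For Part 2, let $k=n+1$ be even and use the uniform probability on the balanced vectors. Define $v_i$ and $a_i$ as above for $1\le i\le k$, with no component $a_0$. Now $w=0$, so $C=Q$. The Gram matrix has off-diagonal entries $-1/n$ and rank $n$. Lemma 13 gives $\rho\ge1$ and

$$\delta\le\Big(\frac{n+1}{2n}\Big)^{1/q}=\frac1\alpha.$$

When $p=2$, both computations depend only on the Gram matrices. For every $n$ these matrices are positive semidefinite of rank $n$, so no parity restriction is needed.

For Part 3, let $E=\ell_p^k$, and let the $a_i$ be its coordinate functionals. Put $u_i=e_i-k^{-1}\sum_je_j$ and $v_i=u_i/\|u_i\|$. Again $w=0$, and (18) gives

$$\delta\le2^{-1/p},\qquad\rho\ge\frac{1-1/k}{\big((1-1/k)^p+(k-1)k^{-p}\big)^{1/p}}.$$

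The last expression tends to $1$ as $k\to\infty$, which finishes the proof. □

Letting $n$, and then $p$, tend to infinity gives the following consequence.

**Corollary 15.** *Among factors independent of the dimension, $3$ and $2$ are optimal in Parts 1 and 2 of Theorem 7, even if $X$ is required to be a Banach lattice. For $X=\ell_p$, the factor $2^\theta$ is optimal when $1<p<\infty$, and $3^\theta$ is optimal when $2\le p<\infty$.*

The examples have no exact solutions, so the thresholds in Corollary 9 are optimal in the same cases. We do not know the optimal factor in Part 1 for $1<p<2$.

Finally, the level $1$ in the compactness assumption cannot be lowered, whatever factor is allowed in the conclusion.

*Example 16.* Let $X=\mathbb R$, $C=[0,\infty)$, and $f(x)v=(-v,\varepsilon v)$ with $0<\varepsilon<1$. Then $\delta\equiv\varepsilon$ and $\rho\equiv1$, while $\Gamma_c(0)=\{0\}$ for every $c\in[0,1)$. Since $\varepsilon$ is arbitrary, compactness of $\Gamma_c(y_0)$ with $c<1$ gives no universal bound on $\inf\rho/\delta$. In particular, condition (2) alone gives none.

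## 5. An Application

In the economy of [1, Example 26], all outcomes are multiples of one positive vector, so the criteria never conflict. Theorem 7 applies to economies in which they do.

*Example 17.* Let the feasible production plans form a compact convex set $C$ with nonempty interior in the Euclidean space $\mathbb R^n$. Let $F_1,\dots,F_m$ be convex, continuously differentiable cost functions on an open convex set containing $C$. Suppose that conflicts between the costs are bounded by $\varepsilon\ge0$, in the sense that

$$\min\{\langle\nabla F_i(x),v\rangle,\,-\langle\nabla F_j(x),v\rangle\}\le\varepsilon\tag{19}$$

for all $x\in C$, all unit vectors $v$, and all $i,j$. Then there is one plan $x^*\in C$ such that

$$F_i(x^*)\le F_i(y)+\sqrt{\frac{2n}{n+1}}\;\varepsilon\,\|y-x^*\|,\quad\forall y\in C,\ i=1,\dots,m.\tag{20}$$

No smaller factor works for all such economies.

*Remark 18.* Condition (19) says that no change of plan raises one cost faster than $\varepsilon$ while lowering another faster than $\varepsilon$. The factor in (20) is below $\sqrt2$, and it depends neither on the number of costs nor on the sizes of their gradients.

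*Proof.* Give $U=\mathbb R^m$ the maximum norm, and put $f(x)v=(\langle\nabla F_i(x),v\rangle)_{i=1}^m$. Then $f$ is continuous, and (19) says that $\delta\le\varepsilon$ on $C$. Since $C$ is compact, Part 2 of Theorem 7 applies with $\theta=1/2$. It gives $x^*\in C$ with

$$\langle\nabla F_i(x^*),y-x^*\rangle\ge-\sqrt{\frac{2n}{n+1}}\;\varepsilon\,\|y-x^*\|$$

for all $y\in C$ and all $i$. By convexity, the left side is at most $F_i(y)-F_i(x^*)$, and (20) follows. The linear costs $F_i=a_i$ from Part 2 of Theorem 14, with $p=2$ and $\varepsilon=1/\alpha$, show that the factor cannot be reduced. □
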